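# Heavy Ball Flow: Risk Inflation, Friction Schedules, and the Price of Time Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In least squares regression, optimally stopped Nesterov flow has at most 1.5991 times the Bayes risk of optimally tuned ridge. For heavy ball flow, Sheng and Ali (2022) obtained a ratio of order $\kappa^{2/3}$, where $\kappa$ is the condition number, and suspected that the gap came from their proof. We show that the true worst case is of order $\sqrt\kappa$, and we determine what it takes to close the gap. If the friction may take $j$ successive constant values, the best ratio at accelerated speed is of order $\kappa^{1/(2^{j+1}-2)}$. So about $\log_2\log\kappa$ stages are necessary and sufficient for a bounded ratio. Memory cannot replace a schedule: every accelerated time-invariant linear first-order method has ratio $\Omega(\log\kappa)$. This bound is tight, and we also find the optimal order for every memory size.

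## 1 INTRODUCTION

Early stopping is attractive because a single run of an optimizer can stand in for a whole regularization path. Ali et al. (2019) made this precise for gradient flow, whose best iterate is always within a constant factor of the best ridge estimator in Bayes risk. Sheng and Ali (2022) proved the same for Nesterov's flow, which has friction $3/t$. For heavy ball flow, which has constant friction, their bound is a function $h(\kappa)\ge8\kappa^{2/3}$. The two flows behaved alike in their experiments.

We show that the two flows do differ, and that the cause is the constancy of the friction. Constant friction leaves the high-curvature directions oscillating until the low-curvature directions have overfit, so no stopping time suits both.

**Summary of Contributions.**

- The worst-case risk inflation of heavy ball flow is $\Theta(\sqrt\kappa)$. Three distinct eigenvalues suffice for the lower bound.
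- For friction schedules with $j$ constant stages, we find the optimal trade-off between speed and inflation, up to constants that do not depend on $j$.
- No accelerated time-invariant method has inflation $o(\log\kappa)$, even if it stores all past gradients. With $m$ memory vectors the optimal order is $m(\kappa^{1/(4m)}-1)$.

All the lower bounds allow the stopping time to depend on the design and the signal-to-noise ratio.

**Outline.** Section 2 gives definitions and related work. Section 3 treats friction schedules, and Section 4 treats time-invariant methods. Section 5 has two examples, and Section 6 concludes. The longer proofs are in the appendix.

## 2 BACKGROUND

### 2.1 Risk Inflation

Let $y=X\beta_0+\text{noise}$, with fixed $X\in\mathbb R^{n\times p}$, coefficients $\beta_0\sim(0,(r^2/p)I)$, and independent noise $\sim(0,\sigma^2I)$. Put $f(\beta)=\|y-X\beta\|_2^2/(2n)$. The eigenvalues $s_i$ of $\hat\Sigma=X^TX/n$ lie in $[\mu,L]$, where $\mu>0$ and $\kappa=L/\mu\ge2$.

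Every estimator below has the form $\hat\beta(t)=\hat\Sigma^{-1}(I-g(\hat\Sigma,t))X^Ty/n$ for a shrinkage map $g$. With $\lambda=\sigma^2p/(r^2n)$, its Bayes risk $\mathbb E\|\hat\beta(t)-\beta_0\|_2^2$ and the optimal ridge risk are (Sheng and Ali, 2022, Section 3)
$$\frac{\sigma^2}n\sum_i\Big(\frac{g(s_i,t)^2}\lambda+\frac{(1-g(s_i,t))^2}{s_i}\Big)\qquad\text{and}\qquad\frac{\sigma^2}n\sum_i\frac1{s_i+\lambda}.\tag1$$
The *inflation* is the infimum over $t$ of their ratio. We write $\mathcal I$ for its supremum over $\lambda>0$ and all designs with spectrum in $[\mu,L]$. A method may depend on $\mu$ and $L$, but one path must serve all $\lambda$. The symbols $\lesssim$ and $\asymp$ hide absolute constants unless stated otherwise.

### 2.2 Friction Schedules

The flow $\ddot\beta+\gamma(t)\dot\beta+\nabla f(\beta)=0$, started at rest at zero, has shrinkage map given by
$$\ddot g+\gamma(t)\dot g+sg=0,\qquad g(s,0)=1,\quad\dot g(s,0)=0.\tag2$$
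It is a *$j$-stage flow* if $\gamma$ is positive and piecewise constant on $[0,\infty)$, with at most $j$ pieces. It has *slowdown at most $A$* if $|g(s,t)|\le1/2$ for all $s\in[\mu,L]$ and $t\ge A/\sqrt\mu$.

Nesterov's flow has slowdown at most 4. Heavy ball flow is the one-stage flow with $\gamma=2\sqrt\mu$. It has slowdown at most 2, and
$$g(s,t)=e^{-\sqrt\mu t}\Big(\cos bt+\sqrt\mu\,\frac{\sin bt}b\Big),\qquad b=\sqrt{s-\mu}.\tag3$$

### 2.3 Time-Invariant Methods

In discrete time we normalize $L=1$. A *time-invariant method* is an iteration
$$\beta^{(k)}=-\sum_{i<k}h_{k-i}\nabla f(\beta^{(i)})$$
with arbitrary real $h_1,h_2,\dots$. With $H(z)=\sum_ih_iz^i$, its shrinkage maps $g_k$ satisfy
$$G_s(z):=\sum_{k\ge0}g_k(s)z^k=\frac1{(1-z)(1+sH(z))}.\tag4$$

The method has *memory at most $m$* if $H$ is rational of degree at most $m+1$. This covers every linear recursion with constant scalar coefficients on the iterate and $m$ auxiliary vectors, started at zero. It has *slowdown at most $A$* if
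$$\limsup_k|g_k(s)|^{1/k}\le\varrho:=\frac{T-1}{T+1}\quad\text{for all }s\in[\mu,1],\qquad T:=A\sqrt\kappa.$$
Polyak's optimal rate corresponds to $A=1$, and tuned gradient descent to $A=\sqrt\kappa$.

### 2.4 Related Work

**Implicit regularization.** The closest work is Sheng and Ali (2022). Wang et al. (2022) report a constant ratio for a flow whose friction is a matrix, set above critical damping in every eigendirection. Pagliana and Rosasco (2019) and Boţ et al. (2018) give rates for accelerated methods under source conditions, and Chen et al. (2018) study algorithmic stability. Real zeros of shrinkage maps, which we use in Lemma 2, are a standard tool for conjugate gradients (see Hucker et al., 2025). We know of no earlier lower bound on $\mathcal I$ for these methods that grows with $\kappa$. The doubly exponential grid in Theorem 2 resembles that of batched bandits (Perchet et al., 2016).

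**Time-invariant methods.** The control-theoretic description follows Lessard et al. (2016). Arjevani and Shamir (2016) show that stationary methods cannot accelerate without knowing $\mu$; here $\mu$ is known. Mohammadi et al. (2022) trade speed against steady-state amplification of gradient noise. The conformal map in Section 7.1 comes from gain-margin theory (see Wu et al., 2024). Our matching construction is the aggregated momentum of Lucas et al. (2019), with power-law weights like those of Yarotsky (2025). These works do not compare early stopping with ridge.

## 3 HEAVY BALL FLOW AND FRICTION SCHEDULES

### 3.1 An Explicit Example

**Theorem 1 (Risk inflation for heavy ball flow).** *The inflation of heavy ball flow never exceeds $1+\sqrt\kappa$. If $\kappa\ge201$ and $N\le\sqrt\kappa/2$ is a positive integer, it is at least $N/60$ on some problem with $p=2N+1$ and extreme eigenvalues $\mu,L$.*

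*Proof.* By (1), the ratio is at most $1+L/\lambda$ at $t=0$ and at most $1+\lambda/\mu$ as $t\to\infty$. The smaller of these is at most $1+\sqrt\kappa$.

For the example, let $b^2=(L-\mu)/4$. Take the eigenvalue $\mu$ once, and $\mu+b^2$ and $\mu+4b^2=L$ each $N$ times. Put $\lambda=L/(5N)$. In units of $\sigma^2/n$, the ridge risk is at most $1/\lambda+5N/L=2/\lambda$.

Let $t\le1/\sqrt\mu$. Since $\cos^2x+\cos^22x\ge7/16$, formula (3) gives
$$\big(g(\mu+b^2,t)^2+g(L,t)^2\big)^{1/2}\ge e^{-1}\Big(\frac{\sqrt7}4-\sqrt{\frac5{\kappa-1}}\Big)\ge\frac1{2e}.$$
So the risk is at least $N/(30\lambda)$. For $t\ge1/\sqrt\mu$ we have $g(\mu,t)\le2/e$, and the risk is at least $(1-2/e)^2/\mu\ge N/(30\lambda)$. ∎

### 3.2 Bias, Variance, and Stopping

The next lemma extends the two-regime argument just used.

**Lemma 1.** *(a) Let $g$ be continuous and tend to zero as $t\to\infty$, uniformly on $[\mu,L]$. Suppose probability measures $\nu_1,\nu_2$ on $[\mu,L]$ satisfy*
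$$\int sg^2\,d\nu_1\ge b_1^2\quad(t\le t_0),\qquad\int\frac{(1-g)^2}s\,d\nu_2\ge b_2^2\quad(t\ge t_0).$$
*Then $\mathcal I\ge b_1b_2/2$.*

*(b) Suppose $sg^2\lesssim\Gamma^2/\tau(t)$ and $(1-g)^2\lesssim s\tau(t)$ on $[\mu,L]$ for $t>0$, with $\Gamma\ge1$. Assume that $\tau$ takes all positive values or, in discrete time, that $\tau(k)=k^c$ with $1\le c\le2$. Then $\mathcal I\lesssim\Gamma$.*

*Proof.* Let $\nu$ be the probability measure proportional to $\sum_i\delta_{s_i}/(s_i+\lambda)$. The ratio in (1) is the $\nu$-average of
$$1+\frac{(sg-\lambda(1-g))^2}{s\lambda}=\frac{sg^2}\lambda+\frac{\lambda(1-g)^2}s+g^2+(1-g)^2.$$
In particular $\mathcal I\ge1$.

For (a), take $\lambda=b_1/b_2$. Choose designs whose measures $\nu$ converge weakly to $(\nu_1+\nu_2)/2$. The family $\{g(\cdot,t)\}$ is bounded and equicontinuous, so the averages converge uniformly in $t$.

For (b), stop when $\lambda\tau\asymp\Gamma$. In discrete time this is possible if $\lambda<1$. If $\lambda\ge1$, then $k=0$ has ratio at most 2. ∎

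For a $j$-stage flow, define $\tau$ by $\ddot\tau+\gamma\dot\tau=1$ and $\tau(0)=\dot\tau(0)=0$. This increasing function equals $-\partial_sg(0,t)$. The energy $E=sg^2+\dot g^2$ is nonincreasing, so $|g|\le1$. Since $1-g$ solves the equation for $\tau$ with right side $sg$,
$$0\le1-g(s,t)\le\min\{2,s\tau(t)\}.\tag5$$

The risk of a momentum method oscillates, so a lower bound must exclude lucky late stopping times. The following lemma does this for every schedule.

**Lemma 2 (Variance persists).** *If $\tau(t)\ge1/s_0$, the average of $(1-g(s,t))^2$ over $s\in[s_0,2s_0]$ is $\gtrsim1$.*

*Proof.* Rescale so that $s_0=1$. By Picard iteration, $g(\cdot,t)$ is entire and $|g|\le\cosh(t\sqrt{|s|})$. If $g(s,t)=0$, integration by parts in (2) gives $s\int_0^tw|g|^2=\int_0^tw|\dot g|^2$, where $w=e^{\int\gamma}$. So the zeros $z_i$ are positive, and Hadamard's theorem gives
$$g(s,t)=\prod_i(1-s/z_i),\qquad\tau(t)=\sum_i1/z_i.$$
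If all $z_i>2$, then $g\le e^{-s\tau}\le1/e$ on $[1,2]$, and we are done.

Otherwise, cut $[1,2]$ at the zeros. Every point of a resulting interval $J$ is within $2|J|$ of a zero. Thus $\varphi=\log|g|$ satisfies $\varphi''\le-1/(4|J|^2)$ on $J$.

Suppose $|\varphi|\le1/256$ at three points of $J$ that are at least $h$ apart. Their second divided difference gives $1/(8|J|^2)\le1/(128h^2)$, so $h\le|J|/4$. Hence $|\varphi|>1/256$ on at least half of $J$, and there $|1-g|\ge1-e^{-1/256}$. ∎

### 3.3 The Optimal Schedule

**Theorem 2 (Risk inflation with $j$ stages).** *For all $j\ge1$, $\kappa\ge2$ and $A\ge24$, the infimum of $\mathcal I$ over $j$-stage flows with slowdown at most $A$ satisfies*
$$\inf\mathcal I\;\asymp\;1+\frac{\kappa^{1/(2^{j+1}-2)}}A.$$
*The lower bound holds for every $A$.*

For fixed $A$, the exponents are $1/2,\,1/6,\,1/14,\dots$. Bounded inflation is possible exactly when $j\ge\log_2\log\kappa-O(1)$. By comparison, tracking $3/t$ within a factor of two on $[L^{-1/2},\mu^{-1/2}]$ takes order $\log\kappa$ stages.

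*Proof.* Rescale so that $\mu=1$ and $L=\kappa$.

**Lower bound.** By (5), $\tau(t_*)=1/2$ for some $t_*\le A$. Since $\tau\le t^2/2$, we have $A\ge1$. Let $0=t_0<\dots<t_{j'}=t_*$, with $j'\le j$, delimit the stages up to $t_*$. Put $x_i=\tau(t_i)+1/\kappa$.

Fix a stage $[t_i,t_{i+1}]$ with friction $\gamma$, and let $\ell=\min\{t_{i+1}-t_i,1/\gamma\}$. We claim that
$$\ell\lesssim\mathcal I\sqrt{x_i}.\tag6$$
We may assume $\ell\ge K\sqrt{x_i}$ for a large constant $K$. Within the stage,
$$\dot\tau(t_i+u)=\dot\tau(t_i)e^{-\gamma u}+(1-e^{-\gamma u})/\gamma.\tag7$$
Hence $\ell^2/4\le\tau(t_i+\ell)\le1/2$, and $[4/\ell^2,8/\ell^2]\subset[1,\kappa]$. Let $\nu_2$ be uniform on this interval. Lemma 2 gives $\int(1-g)^2s^{-1}d\nu_2\gtrsim\ell^2$ for all $t\ge t_i+\ell$.

For the bias, fix a small constant $c>0$ and put $\Omega^2=c/(5x_i)$. Let $\nu_1$ be the law of $s=b^2+\gamma^2/4$, with $b$ uniform on $[\Omega,2\Omega]$. We have $\gamma\le1/(K\sqrt{x_i})$ and $x_i\le2/K^2$. So for $K$ large, $\gamma\le c\,\Omega$ and $1\le s\le c/x_i\le\kappa$.

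By (5), $g\ge1-c$ up to time $t_i$. Since $E\le s$, also $\dot g(s,t_i)^2\le2cs$. Solving (2) within the stage gives
$$e^{\gamma u/2}g(s,t_i+u)=\cos bu+O(\sqrt c),\qquad0\le u\le\ell.$$
The mean of $\cos^2bu$ is $\frac12+\frac12\cos(3\Omega u)\frac{\sin\Omega u}{\Omega u}$, which is at least $\frac12(1-3/\pi)$. So for $c$ small, $\int sg^2d\nu_1\gtrsim1/x_i$ for all $t\le t_i+\ell$. Lemma 1(a) now proves (6).

Integrating (7) and using $\dot\tau(t_i)\le t_i$ gives $x_{i+1}\le x_i+A\ell$. As $x_i\le1$, it follows from (6) that $x_{i+1}\le CA\mathcal I\sqrt{x_i}$ for an absolute constant $C$. Starting from $x_0=1/\kappa$,
$$\tfrac12\le x_{j'}\le(CA\mathcal I)^{2-2^{1-j'}}\kappa^{-2^{-j'}}.$$
Therefore $CA\mathcal I\ge\frac12\kappa^{1/(2^{j+1}-2)}$.

**Upper bound.** Under constant friction $\gamma$, the nonnegative quantity $\big((\gamma g+\dot g)^2+sg^2+E\big)/(2\gamma)$ has derivative $-E$. Recall that $E$ is nonincreasing and $|g|\le1$. So if the energy is $E_0$ at some moment, then after a further time $u$ at this friction,
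$$E\le(\gamma+2E_0/\gamma)/u.\tag8$$

Set
$$a=A/6\ge4,\quad D=\max\{a,\kappa^{1/(2^{j+1}-2)}\},\quad\Gamma=2D/a,\quad e_i=4^iD^{2^{i+1}-2}.$$
Run the stages in the order $i=j-1,\dots,0$. Stage $i$ has friction $\gamma_i=a2^{-i}e_i$ and length $\Delta_i=a2^{-i}$, except that stage 0 lasts forever. These choices give
$$e_{i+1}=\Gamma^2\gamma_i^2,\qquad\text{and}\qquad\gamma_i\Delta_i\ge a^2D^2\ge32\Gamma^2\ \text{ for }i\ge1.$$

We claim that $E\le6e_{i+1}$ at the start of stage $i$. Initially $E=s\le\kappa\le e_j$. If the claim holds for $i\ge1$, apply (8) to each half of that stage. At its end,
$$E\le2e_i+\frac{(8+96\Gamma^2)e_i}{\gamma_i\Delta_i}\le6e_i,$$
which proves the claim.

The friction is nonincreasing, so $\dot\tau\le1/\gamma$. At time $u$ into stage $i$ we therefore have
$$\tau\le\frac4{3e_{i+1}}+\frac u{\gamma_i},\qquad E\le\min\Big\{6e_{i+1},\frac{(1+12\Gamma^2)\gamma_i}u\Big\}.$$
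Thus $sg^2\tau\le9+12\Gamma^2$. By (5) and Lemma 1(b), $\mathcal I\lesssim\Gamma$.

Finally, stage 0 starts before time $a$, with $E\le s$, and has friction $a$. By (8), $g^2\le(a+2/a)/u\le1/4$ for $u\ge5a$. So the slowdown is at most $6a=A$. ∎

## 4 TIME-INVARIANT METHODS

Extra memory can also damp oscillations, so one might hope to use it in place of a schedule. It reduces the inflation, but cannot make it bounded.

**Theorem 3 (Risk inflation for time-invariant methods).** *Let $\kappa\ge2$ and $A\ge32$, and consider time-invariant methods with slowdown at most $A$.*

*(a) With no limit on memory, $\ \inf\mathcal I\asymp1+\dfrac{\log\kappa}{\log A}$.*

*(b) With memory at most $m$, where $m\ge1$, $\ \inf\mathcal I\asymp m\big(\kappa^{1/(4m)}-1\big)$. Here the constants depend only on $A$.*

The lower bounds cover faster methods too, since the classes grow with $A$. By (a), bounded inflation forces $T\gtrsim\kappa^{1/2+c}$ for some $c>0$.

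The main difficulty is that one slowly damped mode does not imply large risk. With unrestricted memory, other modes could cancel it at the chosen stopping time, or the method could later undo its overfitting. Lemma 3 in the appendix excludes both, by controlling spectral averages of $g_k$ at every individual $k$.

## 5 ADDITIONAL EXAMPLES

**Nesterov's method with constant momentum has $\mathcal I\asymp\kappa^{1/4}$.** Take unit steps and momentum $\eta=(1-\sqrt\mu)/(1+\sqrt\mu)$. The extrapolated iterates have $H=\frac z{1-z}\big(1+\frac\eta{1-\eta z}\big)$, so
$$g_{k+1}=(1-s)\big((1+\eta)g_k-\eta g_{k-1}\big),\qquad g_1=1-(1+\eta)s.$$
The characteristic roots are $\rho e^{\pm i\phi}$, with $\rho=\sqrt{\eta(1-s)}\le1-\sqrt\mu$. So the slowdown is at most 2, and Theorem 3(b) with $m=1$ gives the lower bound.

Since $|g_1-\rho\cos\phi|\le\sqrt\mu+s$, we have for $k\ge1$
$$|g_k|\le\rho^{k-1}\big(1+k(\sqrt\mu+s)\big)\lesssim e^{-k(\sqrt\mu+s)/4}.$$
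Hence $sg_k^2\lesssim\sqrt\kappa/k^2$. Also $0\le h_i\le i+1$, so $(1-g_k)^2\lesssim sk^2$. Lemma 1(b) gives the upper bound.

**Time invariance is essential in Theorem 3.** The $\nu$-method of Brakhage (1987) with $\nu=1/2$ uses one momentum vector and time-varying coefficients. Its shrinkage maps are
$$g_k(\sin^2\phi)=\frac{\sin(2k+1)\phi}{(2k+1)\sin\phi}.$$
They satisfy $sg_k^2\le k^{-2}$ and $(1-g_k)^2\lesssim sk^2$. Restarting every $\lceil\sqrt\kappa\rceil$ steps gives bounded slowdown. The inflation is bounded too: stop as in Lemma 1(b) if $\lambda\ge\mu$, and run to convergence otherwise.

## 6 CONCLUSION

The bound of Sheng and Ali for heavy ball flow can be improved to order $\sqrt\kappa$ and no further. At accelerated speed, unlimited memory lowers the inflation only to order $\log\kappa$, while order $\log\log\kappa$ changes of friction make it bounded.

Our results concern the iterates themselves and do not cover separately averaged outputs. Sharp constants, and the joint trade-off between stages and memory, remain open.

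## 7 APPENDIX

### 7.1 Statement and proof of helper Lemma 3

Fix a time-invariant method with slowdown at most $A$, and put $\epsilon=1/T$. By (4), $H$ is meromorphic in $|z|<1/\varrho$, has a pole at $z=1$, and omits $[-1/\mu,-1]$. Cauchy's estimate then shows that $g_k\to0$ uniformly on $[\mu,1]$.

The map $x(z)=(1-\varrho z)/(1+\varrho z)$ sends this disc onto the right half-plane. Define
$$\Phi(x(z))=\sqrt{\frac{1+\mu H(z)}{1+H(z)}}.$$
Then $\Phi$ is an analytic self-map of the right half-plane, real on $(0,\infty)$, with $\Phi(1)=1$ and $\Phi(\epsilon)=\sqrt\mu$.

For $x>0$, put $D(x)=\log(x/\Phi(x))$ and $d(x)=xD'(x)$. The Schwarz–Pick lemma and the two values of $\Phi$ give
$$d\ge0,\qquad\int_\epsilon^1d(x)\,\frac{dx}x=\log A.\tag9$$
Call $q\in[\epsilon,1]$ *$K$-regular* if $|D(x)-D(q)|\le\log K+\frac12|\log(x/q)|$ for all $x\in[\epsilon,1]$.

**Lemma 3.** *For every $K\ge1$ there is $c_K\in(0,1)$ with the following property. If $q'\le q$ are $K$-regular points of $[\epsilon/c_K,c_K]$, with $d(q')\le c_K$ and $d(q)\le c_Kq'/q$, then $\mathcal I\gtrsim\Phi(q)/\Phi(q')$.*

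*Proof.* **Spectral averages.** For $F$ analytic in the half-plane, expand $F(x(z))=\sum_iF_i\zeta^i$ in $\zeta=\varrho z$. Set
$$\Lambda_kF=\sum_{i>k}F_i\varrho^i=[z^k]\,\frac{F(\epsilon)-F(x(z))}{1-z}.$$
For $\omega>0$ and $s=(\mu+\omega^2)/(1+\omega^2)$, we have $(1-s)/(1+sH)=(\Phi^2-\mu)/(\Phi^2+\omega^2)$. So (4) gives
$$\Lambda_k\frac1{\Phi^2+\omega^2}=\frac{(1-s)g_k(s)}{\mu+\omega^2}.$$

Let $V$ be a real rational function with $V(\infty)=0$ and no poles in the closed right half-plane. Cauchy's formula gives $V(y)=-\frac2\pi\int_0^\infty v\operatorname{Im}V(iv)/(y^2+v^2)\,dv$. Substituting $\omega=v\Phi(q)$,
$$\Lambda_kV\Big(\frac\Phi{\Phi(q)}\Big)=-\frac2\pi\int_0^\infty\frac{\operatorname{Im}V(iv)}v\,\theta\,g_k(s)\,dv,\qquad\theta=\frac{(1-s)\omega^2}{\mu+\omega^2}\in[0,1].\tag{10}$$
Let $\nu_q$ be the law of $s$ when $v$ has density $2/(\pi(1+v^2))$.

**A comparison that is uniform in $k$.** Suppose that on the half-plane, for some $N\ge1$,
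$$|V(y)|\lesssim\min\{1,|y|^{-1/2}\},\qquad|V(y)-V(0)|\lesssim|y|^{1/2},\qquad|V'(y)|\lesssim N/|1+y|^2.$$
For $K$-regular $q$, we claim that $F=V(\Phi/\Phi(q))-V(\cdot/q)$ satisfies
$$\sup_k|\Lambda_kF|\lesssim\sqrt K\,(Nd(q))^{1/12}.\tag{11}$$

Let $P_x$ denote the Poisson average over the imaginary axis, seen from $x>0$. We may assume $\epsilon\le1/2$. Summing the Fourier integrals for the $F_i$ gives
$$|\Lambda_kF|\le\frac1{2\pi}\int_{|\zeta|=1}\frac{|F|\,|d\zeta|}{|\zeta-\varrho|}\lesssim\int_{\mathbb R}\frac{|F(iw)|\,dw}{\sqrt{(1+w^2)(\epsilon^2+w^2)}}\lesssim\int_\epsilon^1P_x|F|\,\frac{dx}x.$$
The last step compares the weight with $\int_\epsilon^1(x^2+w^2)^{-1}dx$ on the ranges $|w|\le\epsilon$, $\epsilon\le|w|\le1$ and $|w|\ge1$.

If $\Psi$ is analytic with $\operatorname{Re}\Psi\ge0$, then $|\Psi|^{1/2}\le\sqrt2\operatorname{Re}\Psi^{1/2}$. This gives Kolmogorov's inequality $P_x|\Psi|^{1/2}\le|2\Psi(x)|^{1/2}$. Apply it to $\Phi/\Phi(q)$ and $\cdot/q$ when $x\le q$, and to their reciprocals when $x\ge q$. With $u=|\log(x/q)|$, regularity yields
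$$P_x|F|\lesssim\sqrt K\,e^{-u/4}.$$

Next let $\xi(y)=(1-y)/(1+y)$ and $\psi=\xi(\Phi/\Phi(q))/\xi(\cdot/q)$. By Schwarz's lemma $|\psi|\le1$, and $\psi(q)=1-d(q)$. As a function of $\xi$, $V$ is bounded and $O(N)$-Lipschitz. Hence $|F|\lesssim(N|1-\psi|)^{1/2}$. Kolmogorov's inequality for $1-\psi$, together with $P_x\le e^uP_q$, yields
$$P_x|F|\lesssim e^u(Nd(q))^{1/2}.$$
The geometric mean of these two bounds, with weights $5/6$ and $1/6$, decays like $e^{-u/24}$. Integrating proves (11).

**Test functions.** Let $E_l(y)=l/(l+y)$ for $1\le l\le4$. Summing a geometric series,
$$\Lambda_kE_l(\cdot/q)=\Big(\frac{lq}{lq+\epsilon}-\frac{lq}{lq+1}\Big)\Big(\varrho\,\frac{1-lq}{1+lq}\Big)^k=Y^l+o(1),\qquad Y=e^{-2kq}.$$
The error tends to zero with $c_K$, uniformly in $k$. We use three combinations, each admissible in (11) with $N=1$:

| $V$ | $\Lambda_kV(\cdot/q)$, up to $o(1)$ |
|---|---|
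| $V_0=2E_1-E_2$ | $2Y-Y^2$ |
| $V_1=2E_2-E_1$ | $2Y^2-Y$ |
| $V_2=E_1-6E_2+9E_3-4E_4=6y^2/\prod_{l=1}^4(l+y)$ | $Y(1-Y)^2(1-4Y)$ |

**Bounding the bias.** Let $k\le1/q'$ and $k_0=\lfloor1/(4q)\rfloor$. If $k\le k_0$, take $V=V_1$, and note that $2Y^2-Y>0.1$. Otherwise take
$$V(y)=\xi(qy)^{k-k_0}V_2(y).$$
This is admissible with $N=1+kq$. Moreover $\Lambda_kV(\cdot/q)=\varrho^{k-k_0}\Lambda_{k_0}V_2(\cdot/q)$, where $\varrho^k\ge\varrho^T\ge1/9$ and $e^{-2k_0q}=e^{-1/2}+o(1)$.

In both cases $|\Lambda_kV(\cdot/q)|\gtrsim1$ and $Nd(q)\le2c_K$. By (11), the left side of (10) is $\gtrsim1$ in absolute value once $c_K$ is small.

In both cases $V'(0)=0$, and $|\operatorname{Im}V(iv)|/v\lesssim\min\{v,1\}/(1+v^2)$ uniformly in $k$. Regularity gives $\Phi(q)\le K\sqrt q\le1$, so $\sqrt s\gtrsim\Phi(q)\min\{v,1\}$. Now (10) and Cauchy–Schwarz give
$$\int sg_k^2\,d\nu_q\gtrsim\Phi(q)^2.$$

**Bounding the variance.** Let $k\ge1/q'$. Apply (10) and (11) at the scale $q'$ to $V_0$, at times $0$ and $k$, and subtract. Since $1-(2Y-Y^2)\ge(1-e^{-2})^2$,
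$$\int_0^\infty\frac{\theta\,(1-g_k(s))}{(1+v^2)(4+v^2)}\,dv\gtrsim1.$$
Here $\theta^2\le\theta\le\omega^2/s$, so $\theta\le v\Phi(q')/\sqrt s$. Hence $\int(1-g_k)^2s^{-1}d\nu_{q'}\gtrsim\Phi(q')^{-2}$. Lemma 1(a) finishes the proof. ∎

### 7.2 Proof of Theorem 3: lower bounds

**Part (a).** Put $\delta=\log A/\log T$. We must show that $\mathcal I\gtrsim1/\delta$, so we may assume that $\delta$ is small.

Regard $d$ as a function of $\log x\in[-\log T,0]$, extended by zero. By (9) and the Hardy–Littlewood inequality, its uncentered maximal function is at most $20\delta$ outside a set of length $(\log T)/10$. Call the remaining points good. They are 1-regular and have $d\le20\delta$.

Let $M=c_1/(20\delta)$. For small $\delta$, both $\log M$ and $\log(1/c_1)$ are negligible compared with $\log T$. So there are good points $q$ and $q'=q/M$ in $[\epsilon/c_1,c_1]$. Lemma 3 gives $\mathcal I\gtrsim M^{1-20\delta}\gtrsim1/\delta$.

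**Part (b).** Constants now depend on $A$. If $(\log T)/m$ is bounded, part (a) suffices, so assume that it is large. We first find a scale at which $d$ is very small.

By (9), there are $q_0\in[e^m\epsilon,e^{2m}\epsilon]$ and $q_{m+1}\in[e^{-m},1]$ at which $d\le(\log A)/m$. Put
$$\chi(x)=\log x-mD(x),\qquad\ell=\frac{\chi(q_{m+1})-\chi(q_0)}m\ge\frac{\log T}m-3-\log A.$$
For $1\le i\le m$, let $q_i$ be the first point after $q_0$ where $\chi=\chi(q_0)+(i-\frac12)\ell$. Write $\chi_i=\chi(q_i)$, $Q_i=e^{-2D(q_i)}\in[1,A^2]$, and $\vartheta=e^{-\ell/4}$.

The function $R=\Phi^2$ is rational of degree at most $m+1$. After clearing denominators, $(R(x)-R(x'))/(x-x')$ has degree at most $m$ in each variable. So its matrix of values at $q_0,\dots,q_{m+1}$, the Loewner matrix, is singular.

Dividing the $(i,l)$ entry by $\sqrt{q_iq_l}$ turns this matrix into $Z(ab^T+ba^T)-S$, where
$$a_i=\frac{Q_i\sqrt{q_i}}{Q_{m+1}\sqrt{q_{m+1}}},\qquad b_i=\sqrt{\frac{q_0}{q_i}},\qquad Z=Q_{m+1}\sqrt{\frac{q_{m+1}}{q_0}}\ge\vartheta^{-2},$$
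$$S_{ii}=2Q_id(q_i),\qquad S_{il}=\sqrt{q_iq_l}\,\frac{Q_i-Q_l}{q_l-q_i}\quad(i\ne l).$$
For $i\ne l$, put $\Delta=|D(q_i)-D(q_l)|$. Then
$$0\le S_{il}\lesssim\Delta e^{-m\Delta/2}e^{-|\chi_i-\chi_l|/2}\lesssim e^{-|\chi_i-\chi_l|/2}/m.$$
The two end diagonal entries are $\lesssim1/m$. Also $a_i\lesssim e^{-(\chi_{m+1}-\chi_i)/2}$ and $b_i\le e^{-(\chi_i-\chi_0)/2}$.

Take a nonzero null vector $w$, so that $Sw=(Zb^Tw)a+(Za^Tw)b$. Put
$$w_{\rm in}=\max_{1\le i\le m}|w_i|,\qquad w_{\rm end}=\max\{|w_0|,|w_{m+1}|\},\qquad U=Z\max\{|a^Tw|,|b^Tw|\}.$$
Recall that $b_0=a_{m+1}=1$. The two end rows, and the definition of $U$, give respectively
$$U\lesssim\vartheta^2U+\frac{w_{\rm end}+\vartheta w_{\rm in}}m,\qquad w_{\rm end}\lesssim\vartheta^2U+\vartheta w_{\rm in}+\vartheta^2w_{\rm end}.$$
As $\vartheta$ is small, $w_{\rm end}\lesssim\vartheta w_{\rm in}$ and $U\lesssim\vartheta w_{\rm in}/m$. In particular $w_{\rm in}>0$. An interior row $i$ with $|w_i|=w_{\rm in}$ now gives
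$$S_{ii}w_{\rm in}\lesssim\frac{\vartheta^2w_{\rm in}+\vartheta w_{\rm end}}m+\vartheta U\lesssim\frac{\vartheta^2w_{\rm in}}m.$$

Set $q=q_i$ and $M=me^{\ell/2}$. We have shown that $d(q)\le C/M$ for a constant $C\ge1$. By construction, $M\epsilon\le q\le e^{-\ell/2}$.

By (9), every point of $[\epsilon,1]$ is $A$-regular. For large $\ell$, the interval $\frac{Cq}{c_AM}\cdot[1,A^{1/c_A}]$ lies in $[\epsilon/c_A,q]$. By (9) again, it contains a point $q'$ with $d(q')\le c_A$. Lemma 3 gives
$$\mathcal I\gtrsim q/(Aq')\gtrsim M\gtrsim m\kappa^{1/(4m)}.\qquad∎$$

### 7.3 Proof of Theorem 3: upper bounds

Let $2\le B\le\min\{2^m,\sqrt{A/8}\}$. We construct a method with memory at most $m$, slowdown at most $A$, and
$$\mathcal I\lesssim\Gamma:=m\big(T^{1/(2m)}-1\big)/\log B.$$
Part (a) follows by taking $B=\sqrt{A/8}$ and $m=\lceil\log_2T\rceil$. Part (b) follows by taking $A=32$ and $B=2$.

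**The method.** Put $a=2/T$ and $\alpha=\log B/\log(1/a)\le1/2$. For $0\le i\le m$, let $a_i=a^{i/m}$, and define $c_i>0$ by $\sum_{l\ge i}c_l=a_i^\alpha/32$. Then $W(w)=\sum_{a_i\le w}c_i$ satisfies
$$W(w)\le w^\alpha/32\quad(w>0),\qquad W(w)\ge w^\alpha/64\quad(a\le w\le1).\tag{12}$$
Let $\eta_i=(1-a_i)/(1+a_i)$ and $b_i=2(1+\eta_i)c_i$. Starting from zero, iterate
$$v_i^{(k)}=\eta_iv_i^{(k-1)}-\nabla f(\beta^{(k)}),\qquad\beta^{(k+1)}=\beta^{(k)}+\sum_ib_iv_i^{(k)}.$$
The memory is at most $m$ because $\eta_0=0$. We will use $\sum_ib_i\le1/8$ and $\mu c_m\ge2a^2$.

**Speed.** The reciprocals $\xi$ of the poles of $G_s$ solve
$$1-\frac1\xi+s\sum_i\frac{b_i}{\xi-\eta_i}=0.$$
For nonreal $\xi$, the imaginary and real parts show that $|\xi|^2$ is a weighted mean of the $\eta_i$. The left side is positive for $\xi<0$ and for $\xi\ge1$. For $\eta_m<\xi<1$, its product with $\xi$ exceeds $-(1-\eta_m)+\mu b_m/(1-\eta_m)\ge0$. So every root has $|\xi|\le\sqrt{\eta_m}\le\varrho$.

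**Bounding the variance.** If $v_k=\eta v_{k-1}+g_k$ with $v_{-1}=0$ and $0\le\eta\le1$, induction gives
$$\sum_{l<k}(g_{l+1}+g_l)v_l=g_kv_{k-1}+\frac{1+\eta}2v_{k-1}^2+\frac{1-\eta}2\sum_{l<k}(v_l+v_{l-1})^2\ge-\frac{g_k^2}2.$$
Apply this with each $\eta_i$, multiply by $-sb_i$, and sum. The left side telescopes, giving $g_k^2-1\le g_k^2/16$. Thus $|g_k|\lesssim1$. By (12),
$$(1-g_k)^2\lesssim s\sum_{l\le k}h_l\lesssim sk\sum_ic_i\min\{k,1/a_i\}\lesssim sk^{2-\alpha}.$$

**Bounding the bias.** By Lemma 1(b), it remains to show that $sg_k^2\lesssim\Gamma^2k^{\alpha-2}$. Put $w_s=s^{1/(2-\alpha)}$. If $kw_s\le1$, boundedness of $g_k$ suffices. Otherwise it suffices to prove $k|g_k|\lesssim\Gamma/w_s$.

By Cauchy's formula for $G_s'$, the quantity $2\pi k|g_k|$ is at most the length of the curve traced by $G_s$ on the unit circle. With $z=(1-x)/(1+x)$,
$$G_s=\frac{1+x}{2F(x)},\qquad F(x)=x+s(1-x^2)\sum_i\frac{c_i}{x+a_i}.$$
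By symmetry, take $x=iw$ with $w\ge0$. For $w\ge1/2$, the function $1/G_s$ is bounded away from zero and has derivative $O(w^{-2})$. So this range contributes $O(1)$ to the length.

For $w\le1/2$, write $F(iw)=P+iw(1-N)$, where
$$P=s(1+w^2)\sum_i\frac{c_ia_i}{w^2+a_i^2},\qquad N=s(1+w^2)\sum_i\frac{c_i}{w^2+a_i^2}.$$
Both $|F|$ and $|F'|$ are $\lesssim1+N$. So the length element is $\lesssim(1+N)|F|^{-2}dw$.

On $[a,1/2]$ we have
$$N\asymp(w_s/w)^{2-\alpha},\qquad-wN'\gtrsim sW(w)/w^2\gtrsim N,\qquad P\gtrsim wN/\Gamma.$$
The first two estimates follow from (12). For the third, use $c_i\gtrsim a_i^\alpha(\log B)/m$, and let $\ell=\log(1/a)/m$. If $\ell\ge1$, keep an $a_i$ within a factor $e^{\ell/2}$ of $w$. If $\ell<1$, keep the $\gtrsim1/\ell$ values within a factor $e$ of $w$. All these have $a_i^\alpha\asymp w^\alpha$, so in both cases
$$P\gtrsim\frac{sw^{\alpha-1}\log B}{m(e^{\ell/2}-1)}\gtrsim\frac{wN}\Gamma.$$

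Changing variables from $w$ to $N$, the range $[a,1/2]$ contributes
$$\lesssim\frac1{w_s}\int_0^\infty\frac{(1+N)N^{1/(2-\alpha)-1}}{(1-N)^2+N^2/\Gamma^2}\,dN\lesssim\frac\Gamma{w_s},$$
because $1/(2-\alpha)\in[1/2,2/3]$ and $\Gamma\ge1$.

On $[0,a]$ we have $P\ge aN$ and $N\ge N(a)\ge\mu c_m/(2a^2)\ge1$. In particular $a\lesssim w_s$. This range contributes $\lesssim1/(aN(a))\lesssim1/w_s$, which completes the proof. ∎

## References

- A. Ali, J. Z. Kolter, R. J. Tibshirani (2019). A continuous-time view of early stopping for least squares. arXiv:1810.10082.
- Y. Arjevani, O. Shamir (2016). On the iteration complexity of oblivious first-order optimization algorithms. arXiv:1605.03529.
- R. Boţ, G. Dong, P. Elbau, O. Scherzer (2018). Convergence rates of first and higher order dynamics for solving linear ill-posed problems. arXiv:1812.09343.
- H. Brakhage (1987). On ill-posed problems and the method of conjugate gradients. In *Inverse and Ill-Posed Problems*, Academic Press.
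- Y. Chen, C. Jin, B. Yu (2018). Stability and convergence trade-off of iterative optimization algorithms. arXiv:1804.01619.
- L. Hucker, M. Reiß, T. Stark (2025). Comparing regularisation paths of (conjugate) gradient estimators in ridge regression. arXiv:2503.05542.
- L. Lessard, B. Recht, A. Packard (2016). Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26.
- J. Lucas, S. Sun, R. Zemel, R. Grosse (2019). Aggregated momentum: stability through passive damping. arXiv:1804.00325.
- H. Mohammadi, M. Razaviyayn, M. R. Jovanović (2022). Tradeoffs between convergence rate and noise amplification for momentum-based accelerated optimization algorithms. arXiv preprint.
- N. Pagliana, L. Rosasco (2019). Implicit regularization of accelerated methods in Hilbert spaces. *NeurIPS*.
- V. Perchet, P. Rigollet, S. Chassang, E. Snowberg (2016). Batched bandit problems. *Ann. Statist.* 44.
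- Y. Sheng, A. Ali (2022). Accelerated gradient flow: risk, stability, and implicit regularization. arXiv:2201.08311.
- L. Wang, Y. Zhou, Z. Fu (2022). The implicit regularization of momentum gradient descent with early stopping. arXiv:2201.05405.
- W. Wu, J. Chen, M. R. Jovanović, T. T. Georgiou (2024). Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm. arXiv:2409.19882.
- D. Yarotsky (2025). Corner gradient descent. arXiv:2504.12519.
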